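\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\ID}{\operatorname{ID}}
\newcommand{\LID}{\operatorname{LID}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\title{A Mean Value Proof of the Local Intrinsic Dimensionality\\ Bounds for Adversarial Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local intrinsic dimensionality (LID) is a common ingredient in detectors of adversarial samples. To explain its role, Weerasinghe, Alpcan, Erfani, Leckie and Rubinstein bounded the LID of a perturbed point from above and below. Their proof invokes the LID representation theorem and controls its integral remainder through an auxiliary parameter. In this paper, we obtain both bounds from the definition of LID by one application of the mean value theorem. The representation theorem, the integral and the auxiliary parameter are all unnecessary. So is one of the original hypotheses, which had excluded small relative perturbations.
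\end{abstract}

\section{Introduction}\label{sec:intro}
An attacker who can perturb the inputs of a learning system can often change its decisions. One line of defense is to flag inputs whose neighborhoods look unusual. Local Intrinsic Dimensionality (LID) \citep{houle2017} measures how fast probability accumulates around a point, and it has been used for this purpose since the work of \citet{ma2018}.

\citet{weerasinghe2021} analyzed this practice with three points: a benign point $\ba$, its perturbed version $\bb$, and a reference point $\bc$. Their main result (Theorem~2 of their paper) places $\LID(\bb)$ between two expressions in the distances and expected ranks of $\ba$ and $\bc$, as seen from $\bb$. The proof writes the distance distribution as a power law times the exponential of an integral, and then estimates that integral.

We show that no such estimate is needed. Let $\rho$ be the ratio of the two distances and $K$ the ratio of the two ranks. Taken together, the two bounds say that $\rho$ is within a tolerance $\eta$ of $K^{1/\LID(\bb)}$. By the mean value theorem, $\rho$ is \emph{exactly} $K^{1/m}$, where $m$ is the intrinsic dimensionality at some intermediate radius. This radius shrinks as the data set grows, so $m$ tends to $\LID(\bb)$ by definition.

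Our contributions are as follows. We give this short proof, which establishes the main theorem of \citet{weerasinghe2021} with one of its two restrictions on $\eta$ removed (Theorem~\ref{thm:main}). We then check that, if the restriction is kept, one further line recovers the radius of validity implicit in the original proof (Theorem~\ref{thm:radius}). Finally, we give examples that mark the scope of the bounds.

\section{Literature Review}\label{sec:lit}
\subsection{Theory of Local Intrinsic Dimensionality}
The generalized expansion dimension of \citet{houle2012} is the slope of log-volume against log-radius between two radii. LID is its infinitesimal counterpart for distance distributions. \citet{houle2017} proved a representation theorem for LID, analogous to that of Karamata, and showed that its correction factor tends to $1$ when two radii shrink with bounded log-ratio. \citet{houle2020} gave a limit form that passes from ratios of radii to ratios of probabilities; see also \citet[Theorem~3.3]{anderberg2024}.

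The limit $\rho\to K^{1/\LID(\bb)}$ behind our proof is not new. It is an instance of the classical fact that inverting a regularly varying function inverts its index \citep[Section~1.5]{bingham1987}. We derive it directly and use none of the results just cited.

\subsection{Applications of LID to Adversarial Machine Learning}
\citet{ma2018} detected adversarial images from LID estimates in the layers of a neural network, and \citet{lu2018} reported limitations of that method. On the theoretical side, \citet{amsaleg2021} related LID to the perturbation needed to move a point from one neighbor rank to another as the data set grows. Their threshold already involves a ratio of ranks raised to the power $1/\LID$. \citet{furon2020} revisited that problem with order statistics and found the limiting distribution of the required perturbation. His results concern ranks in a random sample, whereas the bounds studied here concern expected ranks.

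The closest work is that of \citet{weerasinghe2021}, to whom the setup and the bounds are due. We know of no other proof of their theorem. What we add is the observation that the theorem reduces to the limit above, together with a derivation from the definition of LID.

\section{Theoretical Overview of LID}\label{sec:background}
The following definition is all that we need from the theory.

\begin{definition}[\citealp{houle2017}]\label{def:lid}
Let $F=F_{\bb}$ be the cumulative distribution function of the distance from $\bb$ to a random data point. Suppose that $F$ is positive and differentiable on an interval $(0,r_0)$. The intrinsic dimensionality at radius $r\in(0,r_0)$ and the LID of $\bb$ are
\[
\ID_F(r)=\frac{rF'(r)}{F(r)},\qquad \LID(\bb)=\lim_{r\to0^+}\ID_F(r),
\]
provided that the limit exists and is finite.
\end{definition}

It is customary to assume that $F'$ is continuous, and \citet{weerasinghe2021} also assume that LID is continuous in the location. We use neither assumption.

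\section{Adversarial Perturbations and LID}\label{sec:setup}
\subsection{Problem Setup and Notation}
An attacker moves $\ba$ to $\bb$. The length of the move is measured relative to the distance from $\ba$ to a reference point $\bc$. Table~\ref{tab:notation} lists the notation of \citet{weerasinghe2021}, followed by three abbreviations.

\begin{table}[ht]
\centering
\caption{Notation.}\label{tab:notation}
\smallskip
\begin{tabular}{l|l}
\hline
$x,\ \delta x,\ y$ & The distances $\|\ba-\bc\|$, $\|\bb-\ba\|$ and $\|\bb-\bc\|$.\\
$n$ & The size of the data set.\\
$k_{\ba},\ k_{\bc}$ & The expected ranks $nF(\delta x)$ and $nF(y)$, where $F=F_{\bb}$.\\
$\eta$ & The tolerance in the bounds.\\
\hline
$L$ & $\LID(\bb)$.\\
$\rho$ & The distance ratio $y/(\delta x)$.\\
$K$ & The rank ratio $k_{\bc}/k_{\ba}=F(y)/F(\delta x)$.\\
\hline
\end{tabular}
\end{table}

Throughout, $0<\delta<y/x$, so that $\rho>1$ and $k_{\ba}\le k_{\bc}$. The original theorem places two restrictions on the tolerance:
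\begin{gather}
0<\eta<\rho-1,\label{eq:first}\\
\eta<\frac{L\ln\varphi}{\ln\rho},\qquad\text{where }
\varphi=\min\Big\{1+\frac{\eta}{\rho},\ \frac{1}{1-\eta/\rho}\Big\}.\label{eq:second}
\end{gather}
It asserts that the bounds hold for all $n$ beyond a threshold $n_0>\max\{k_{\ba},k_{\bc}\}$. As in \citet{amsaleg2021}, this is a statement about fixed ranks in a growing data set. The point $\bb$, its distribution $F$, the ranks and $\eta$ are held fixed, while the distances satisfy $F(\delta x)=k_{\ba}/n$ and $F(y)=k_{\bc}/n$. The original statement leaves this convention implicit. Section~\ref{sec:radius} covers the variant in which $\delta$ and $\rho$ are held fixed in place of $k_{\ba}$. Section~\ref{sec:discussion} shows that the bounds can fail if the distances themselves are held fixed.

\section{Theoretical Bounds on LID}\label{sec:bounds}
The next result is the main theorem of \citet{weerasinghe2021}, without restriction~\eqref{eq:second}.

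\begin{theorem}\label{thm:main}
Suppose that $\LID(\bb)$ exists and is positive. Fix ranks $0<k_{\ba}\le k_{\bc}$ and a tolerance $\eta>0$. There is an integer $n_0>\max\{k_{\ba},k_{\bc}\}$ such that, for every $n\ge n_0$ and all points $\ba,\bc$ with these expected ranks and with $\eta<\frac{y}{\delta x}-1$,
\begin{equation}\label{eq:bounds}
\frac{\ln\big(F_{\bb}(y)/F_{\bb}(\delta x)\big)}{\ln\big(\frac{y}{\delta x}+\eta\big)}
\le \LID(\bb)\le
\frac{\ln\big(F_{\bb}(y)/F_{\bb}(\delta x)\big)}{\ln\big(\frac{y}{\delta x}-\eta\big)}.
\end{equation}
\end{theorem}

\begin{proof}
Since $\rho-\eta>1$, both denominators are positive. Hence \eqref{eq:bounds} is equivalent to $(\rho-\eta)^L\le K\le(\rho+\eta)^L$, that is, to
\begin{equation}\label{eq:goal}
\big|\rho-K^{1/L}\big|\le\eta.
\end{equation}

The ratio $K=k_{\bc}/k_{\ba}$ is fixed and $\ID_F(r)\to L>0$ as $r\to0^+$. So there is $w\in(0,r_0)$ such that
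\begin{equation}\label{eq:w}
\ID_F(r)>0\quad\text{and}\quad\big|K^{1/\ID_F(r)}-K^{1/L}\big|\le\eta\qquad\text{for }0<r<w.
\end{equation}
Take any integer $n_0>k_{\bc}/F(w)$, which exceeds both ranks as $F(w)\le1$. For $n\ge n_0$ we have $F(y)=k_{\bc}/n<F(w)$, and so $y<w$ because $F$ is nondecreasing.

The function $t\mapsto\ln F(e^t)$ has derivative $\ID_F(e^t)$. By the mean value theorem on $[\ln(\delta x),\ln y]$,
\begin{equation}\label{eq:mvt}
\ln K=\ID_F(\xi)\,\ln\rho\qquad\text{for some }\xi\in(\delta x,y).
\end{equation}
Thus $\rho=K^{1/\ID_F(\xi)}$, and \eqref{eq:w} at $r=\xi$ gives \eqref{eq:goal}.
\end{proof}

This completes the proof of the original theorem. The one remaining restriction on $\eta$ only keeps the denominator of the upper bound positive.

\subsection{Additional Bounds that are Uniform in the Ranks}\label{sec:radius}
The radius $w$ in \eqref{eq:w} depends on $K$. The original proof works with a radius that depends only on $F$ and $\eta$, at the price of restriction~\eqref{eq:second}. To show that nothing has been lost, we recover that estimate from \eqref{eq:mvt} as well.

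\begin{theorem}\label{thm:radius}
Suppose that $L=\LID(\bb)$ exists and is positive. Let $\eta>0$, and choose $w\in(0,r_0)$ with $|\ID_F(r)-L|\le\eta$ for $0<r<w$. Then \eqref{eq:bounds} holds for all points $\ba,\bc$ that satisfy \eqref{eq:first}, \eqref{eq:second} and $y<w$. The last condition holds whenever $n>k_{\bc}/F(w)$.
\end{theorem}

\begin{proof}
Restriction \eqref{eq:second} gives $\rho^{\eta/L}<1+\eta/\rho$. By \eqref{eq:mvt} and the inequality $|e^t-1|\le e^{|t|}-1$,
\[
\big|K^{1/L}-\rho\big|=\rho\,\big|\rho^{(\ID_F(\xi)-L)/L}-1\big|\le\rho\,\big(\rho^{\eta/L}-1\big)<\eta,
\]
which gives \eqref{eq:goal}. Finally, $n>k_{\bc}/F(w)$ means $F(y)<F(w)$, and this forces $y<w$.
\end{proof}

Under the original hypotheses it is therefore enough that $k_{\bc}/n\to0$. The rank $k_{\ba}$, the relative size $\delta$ and the direction of the perturbation may be constant or may vary with $n$.

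\section{Examples and Discussion}\label{sec:discussion}
\paragraph{Comparison with the original proof.}
\citet{weerasinghe2021} begin with the representation
\[
K=\rho^{L}\exp\Big(\int_{y}^{\delta x}\frac{L-\ID_F(u)}{u}\,du\Big).
\]
They bound the integral by $\eta\ln\rho$ in absolute value. Because this error involves $\rho$, they introduce $\varphi$ and restriction~\eqref{eq:second} to absorb it, and then convert a multiplicative error $\varphi$ into an additive error $\eta$. One could instead quote the limit theorems of \citet{houle2017,houle2020}. That would move the analysis into the quoted theorem and would still require control of $\rho$ as $n$ grows. In the proof of Theorem~\ref{thm:main} we solve for $\rho$ exactly in terms of the fixed number $K$, so there is no remainder to bound or convert.

\paragraph{What the removed restriction excluded.}
Since $\ln\varphi\le\eta/\rho$, restriction~\eqref{eq:second} forces $\rho\ln\rho<L$, however small $\eta$ is. Now $\rho-1\le\rho\ln\rho$, and the triangle inequality gives $\rho\ge1/\delta-1$. The original hypotheses can thus be met only if $\delta>1/(L+2)$. Theorem~\ref{thm:main} applies to smaller perturbations too.

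\paragraph{The distances must be allowed to shrink.}
If all three points are fixed, then \eqref{eq:bounds} does not involve $n$, and it can be false. Take the standard Cauchy distribution on $\mathbb{R}$, whose LID is $1$ everywhere. Let $\ba=-1$, $\bb=0$ and $\bc=\sqrt3$. Then $F(r)=\frac{2}{\pi}\arctan r$, $\rho=\sqrt3$ and $K=4/3$. Every $\eta\in(0,0.1]$ satisfies \eqref{eq:first}, and also \eqref{eq:second}, because
\[
\ln\varphi=\ln\big(1+\eta/\sqrt3\big)\ge\eta/\sqrt3-\eta^2/6>0.56\,\eta>\eta\ln\sqrt3.
\]
However, $\rho-K^{1/L}>0.39$, so \eqref{eq:goal} fails. A condition that makes $y$ small is therefore needed in any proof. The original proof uses one when it bounds $|L-\ID_F|$ by $\eta$ over the whole range of integration.

\paragraph{Perturbation directions.}
Theorem~3 of \citet{weerasinghe2021} is a separate claim, which we do not reprove. For $y>x$, it asserts that the lower bound in \eqref{eq:bounds} remains valid with $1/\delta$ in place of $y/(\delta x)$. This fails for the uniform distribution on the unit ball of $\mathbb{R}^4$ centered at $\bb$, where $F(r)=r^4$ and $L=4$. Place $\ba$ one third of the way from $\bb$ to $\bc$, at any scale $y<1$. Then $\delta=1/2$, $\rho=3$ and $K=81$. All small $\eta$ are admissible since $3\ln3<4$, yet the proposed lower bound $4\ln3/\ln(2+\eta)$ exceeds $L$. The main theorem is unaffected.

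\section{Conclusions}\label{sec:conclusions}
We set out to simplify the proof of the LID bounds of \citet{weerasinghe2021}. The two bounds amount to a single statement about a ratio of distances, and the mean value theorem expresses that ratio exactly through the intrinsic dimensionality at one radius. The theorem then follows from the definition of LID, under weaker hypotheses than before.

\end{document}
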